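\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calW}{\mathcal{W}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Subalgebras of $H^\infty$ admitting a $\nu$-metric]{Extension of the $\nu$-metric: which subalgebras of $H^\infty$ admit it}
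\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ball and Sasane extended Vinnicombe's $\nu$-metric to plants over the algebra $QA$ of analytic quasicontinuous functions, and suggested that no larger subalgebra of $H^\infty$ might fit their set-up. Call a metric on plants with coprime factorizations a $\nu$-metric if its value at each pair is either Vinnicombe's $L^\infty$ distance or $1$, it satisfies the robust stability inequality, and it is continuous for the graph topology. We construct one, by a winding number condition, for every inverse-closed unital complex subalgebra of $H^\infty$ in which the joint mean oscillation of finitely many functions has lower limit zero along each radius. We also characterize the unital complex subalgebras having $\nu$-metrics in all matrix sizes. For the algebras $QA_B$ attached to Douglas algebras $B$, which run from $QA$ to $H^\infty$, the radial condition is necessary in each size, and it holds exactly when $B$ contains no sawtooth function. So $\nu$-metrics exist beyond $QA$, but not for $H^\infty$. Finally, we determine for which $QA_B$ and which sizes Vinnicombe's Toeplitz formula is a metric. With at least two inputs and two outputs, it is a metric over a unital complex subalgebra $R$ if and only if $R\subset QA$.
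\end{abstract}

\maketitle

\section{Introduction}

Let $R$ be an integral domain, whose elements play the role of stable transfer functions, and let $\mF(R)$ be its field of fractions. In the {\em stabilization problem}, a plant $P\in\mF(R)^{p\times m}$ is given, and one seeks a controller $C\in\mF(R)^{m\times p}$ for which
$$
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C& I\end{bmatrix}
$$
has all its entries in $R$. As no model is exact, the {\em robust stabilization problem} requires $C$ to work for nearby plants too. This calls for a distance between plants.

For rational plants, Vinnicombe \cite{Vin} supplied the $\nu$-metric. Its value at a pair of plants is either $1$ or
$$
\kappa(P_1,P_2)=\|\widetilde G_2G_1\|_\infty,
$$
and a winding number decides which. Here $G_k,\widetilde G_k$ are formed from normalized coprime factorizations of $P_k$; see Section~\ref{sec_recap}. The attraction of this form is that $\kappa$ is computed frequency by frequency. For $R=H^\infty$, Vinnicombe proposed the {\em Toeplitz formula}
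\begin{equation}\label{eq_T}
d_T(P_1,P_2)=\begin{cases}\kappa(P_1,P_2)&\text{if }T_{G_1^*G_2}\text{ is Fredholm of index }0,\\ 1&\text{otherwise,}\end{cases}
\end{equation}
where $T_\Phi$ is the Toeplitz operator with symbol $\Phi$ on vector-valued $H^2$.

Ball and Sasane \cite{BS1} gave axioms (A1)--(A4) under which an abstract index can replace the winding number. In \cite{BS2} they verified these for the algebra $QA$ of analytic quasicontinuous functions. They deduced that \eqref{eq_T} is a metric on plants over $QA$ for which stability is robust, and remarked that $QA$ is conceivably the most general subalgebra of $H^\infty$ fitting their axioms. Later Fredholm index versions, including time-varying ones, obtain robustness under a compactness assumption on Hankel operators; see \cite{KC1,KC2}. For $f\in H^\infty$, compactness of the Hankel operator with symbol $\overline f$ says exactly that $f\in QA$.

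Sasane \cite{Sas1}, and then Frentz and Sasane \cite{FS}, treated $H^\infty$ by taking winding numbers on annuli inside the disk. The latter paper also shows that some other natural choices of index fail. However, the abstract theorem used there needs factorizations that are normalized in an algebra of functions on annuli, and not just on the circle. On the set of all stabilizable plants, the resulting function violates the triangle inequality (Remark~\ref{rem_annuli}).

We ask for which $R\subset H^\infty$ the theorem of \cite{BS2} remains true, if any rule at all may be used to choose between $\kappa$ and $1$. Let $\mS(R,p,m)$ be the set of $p\times m$ plants with left and right coprime factorizations over $R$. Let the stability margin $\mu_{P,C}$ be $\|H(P,C)\|_\infty^{-1}$ if $C$ stabilizes $P$, and $0$ otherwise. By a {\em $\nu$-metric} we mean a metric $d$ on $\mS(R,p,m)$ such that
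\begin{itemize}
\item[(N1)] $d(P_1,P_2)\in\{\kappa(P_1,P_2),1\}$ for all $P_1,P_2$;
\item[(N2)] $\mu_{P,C}\geq\mu_{P_0,C}-d(P_0,P)$ for all $P_0,P$ and all $C\in\mS(R,m,p)$;
\item[(N3)] $d(P_n,P)\to0$ whenever $P_n\to P$ in the graph topology.
\end{itemize}
Without (N3) the discrete metric would qualify. Metrics that give up (N1), such as the gap metric, are not our subject. Throughout, $R$ is a complex subalgebra of $H^\infty$ containing the constants.

We show that the uniform vanishing of mean oscillation, which defines $QA$, is not needed. For inverse-closed $R$, it is enough that the joint mean oscillation of finitely many functions has lower limit zero along each radius. This is the exact condition on the scale of algebras $QA_B=H^\infty\cap\overline B$, where $B$ is a closed algebra with $H^\infty+C(\mT)\subset B\subset L^\infty$ and the bar is complex conjugation. The two ends of this scale are $QA$ and $H^\infty$. For any $p,m\geq1$, we prove that
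$$
\mS(QA_B,p,m)\text{ has a $\nu$-metric}\iff \Arg(1-\overline\zeta z)\notin B\text{ for every }\zeta\in\mT.
$$
When this holds, our metric extends the one in \cite{BS2}.

The sections are arranged as follows.
\begin{enumerate}
\item Section~\ref{sec_recap} recalls the abstract set-up of \cite{BS1}, in a form that needs no normalization.
\item Section~\ref{sec_radial} constructs the $\nu$-metric under the radial condition.
\item Section~\ref{sec_general} shows that the axioms of \cite{BS1} are also necessary: if $R$ has $\nu$-metrics in all sizes, then they can be satisfied in the $C^*$-algebra generated by $R$.
\item Section~\ref{sec_QAB} proves the equivalence displayed above.
\item Section~\ref{sec_T} treats \eqref{eq_T} itself. For $p,m\geq2$ it is a metric on $\mS(R,p,m)$ if and only if $R\subset QA$. For $R=QA_B$ we settle all sizes; with a single input it remains a $\nu$-metric on some algebras larger than $QA$.
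\end{enumerate}

\section{Recap of the abstract set-up}\label{sec_recap}

Let $\mD$ be the open unit disk and $\mT$ the unit circle. We write $\inv A$ for the group of units of an algebra $A$. We call $R$ {\em full}, or inverse-closed, if $R\cap\inv H^\infty=\inv R$. We do not assume that $R$ is closed.

\medskip
\noindent{\bf The algebra $S$:} This is the $C^*$-subalgebra of $L^\infty=L^\infty(\mT)$ generated by $R$, that is, the closure of the finite sums $\sum\overline{f_j}g_j$ with $f_j,g_j\in R$. We have $\inv S=S\cap\inv L^\infty$. The set $\exp S$ is the identity component of $\inv S$. It is an open subgroup containing the positive invertible elements.

\medskip
\noindent{\bf The axioms:} In \cite{BS1}, (A1) and (A2) ask that $R$ be an integral domain inside a commutative semisimple Banach algebra $S$ with involution. They hold here. Axiom (A3) asks for a locally constant homomorphism $\iota$ from $\inv S$ to an Abelian group, with $\iota(\overline a)=-\iota(a)$. Axiom (A4) asks that $R\cap\ker\iota=\inv R$. It is convenient to work with the kernel.

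\begin{definition}
An {\em index subgroup} is a subgroup $\Gamma$ of $\inv S$ such that $\exp S\subset\Gamma$ and $R\cap\Gamma=\inv R$.
\end{definition}

If $\iota$ satisfies (A3) and (A4), then $\ker\iota$ is an index subgroup. Conversely, an index subgroup $\Gamma$ is open and contains $\overline aa$ for all $a\in\inv S$. So $\Gamma$ is closed under conjugation, and the quotient map $\inv S\to(\inv S)/\Gamma$ satisfies (A3) and (A4).

\medskip
\noindent{\bf Coprime factorizations:} Factorizations $P=ND^{-1}=\widetilde D^{-1}\widetilde N$ over $R$ are right and left coprime if
$$
G=G_P=\begin{bmatrix}N\\ D\end{bmatrix}\quad\text{and}\quad\widetilde G=\begin{bmatrix}-\widetilde D&\widetilde N\end{bmatrix}
$$
have a left and a right inverse over $R$, respectively. They are normalized if $G^*G=I$ and $\widetilde G\widetilde G^*=I$ on $\mT$. The matrix $G$ is unique up to a right factor invertible over $R$. For a left coprime factorization $C=\widetilde D_C^{-1}\widetilde N_C$, put $\widetilde K=[-\widetilde N_C\;\;\widetilde D_C]$.

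\medskip
\noindent{\bf The graph topology:} $P_n\to P$ means that right coprime factorizations over $R$ can be chosen with $\|G_{P_n}-G_P\|_\infty\to0$; compare \cite{Vid}.

\medskip
\noindent{\bf The notation $U,\alpha,\kappa$:} For $U_1,U_2\in S^{(p+m)\times m}$ with $U_j^*U_j=I$, put
$$
\alpha(U_1,U_2):=\arcsin\|(I-U_2U_2^*)U_1\|_\infty .
$$
For plants, put $U_P:=G_P(G_P^*G_P)^{-1/2}$ and $\kappa(P,Q):=\sin\alpha(U_P,U_Q)$. Another factorization changes $U_P$ by a unitary right factor, so $\kappa$ depends only on the plants. For normalized factorizations $I-G_QG_Q^*=\widetilde G_Q^*\widetilde G_Q$, so this is the $\kappa$ of the Introduction.

\medskip
The next two results are essentially those of \cite{Vin} and \cite[Theorems 2.11 and 4.6]{BS1}; for the statement on topology compare \cite{Sas2}. We give proofs because our plants need not have normalized factorizations over $R$.

\begin{lemma}\label{lem_angle}
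Let $U_1,U_2,U_3$ be as above, and put $\alpha_{jk}=\alpha(U_j,U_k)$. Then $\cos\alpha_{12}$ is the essential infimum of the least singular value of $U_1^*U_2$. In particular $\alpha_{12}=\alpha_{21}$, and $\alpha_{12}<\pi/2$ if and only if $\det(U_1^*U_2)\in\inv S$. If $\alpha_{12}+\alpha_{23}<\pi/2$, then $\alpha_{13}\leq\alpha_{12}+\alpha_{23}$ and
$$
\det(U_1^*U_3)\in\det(U_1^*U_2)\det(U_2^*U_3)\exp S.
$$
\end{lemma}

\begin{proof}
The first assertion follows from $U_1^*(I-U_2U_2^*)U_1=I-(U_2^*U_1)^*(U_2^*U_1)$. For $0\le t\le1$, the least singular value of
$$
M_t=U_1^*U_2U_2^*U_3+tU_1^*(I-U_2U_2^*)U_3
$$
is at least $\cos\alpha_{12}\cos\alpha_{23}-\sin\alpha_{12}\sin\alpha_{23}=\cos(\alpha_{12}+\alpha_{23})>0$. So $\det M_t$ is a path in $\inv S$. As $M_1=U_1^*U_3$, both remaining claims follow.
\end{proof}

For an index subgroup $\Gamma$, define
$$
d_\Gamma(P,Q):=\begin{cases}\kappa(P,Q)&\text{if }\det(G_P^*G_Q)\in\Gamma,\\ 1&\text{otherwise.}\end{cases}
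$$

\begin{proposition}\label{prop_abstract}
For all $p,m$, the function $d_\Gamma$ is a $\nu$-metric on $\mS(R,p,m)$, and convergence in $d_\Gamma$ is equivalent to convergence in the graph topology. For $P_0,P\in\mS(R,p,m)$ and $C\in\mS(R,m,p)$,
\begin{equation}\label{eq_arcsin}
\arcsin\mu_{P,C}\geq\arcsin\mu_{P_0,C}-\arcsin d_\Gamma(P_0,P).
\end{equation}
\end{proposition}

\begin{proof}
The condition $\det(G_P^*G_Q)\in\Gamma$ is symmetric and independent of the factorizations. It holds if $P=Q$, and it is equivalent to $\det(U_P^*U_Q)\in\Gamma$. If $\kappa(P,Q)=0$, then $G_P$ and $G_Q$ have the same range almost everywhere, so $P=Q$. By Lemma~\ref{lem_angle}, $\arcsin d_\Gamma$ satisfies the triangle inequality. For $a,b,c\in[0,\pi/2]$,
\begin{equation}\label{eq_sine}
c\leq a+b\quad\text{implies}\quad\sin c\leq\sin a+\sin b.
\end{equation}
So $d_\Gamma$ is a metric, and it satisfies (N1).

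Suppose that $X\in R^{m\times(p+m)}$ and $\det(XG_{P_0})\in\inv R$. Put $U_X=X^*(XX^*)^{-1/2}$. Then
\begin{equation}\label{eq_X}
\alpha(U_X,U_{P_0})+\arcsin d_\Gamma(P_0,P)<\pi/2\quad\text{implies}\quad\det(XG_P)\in\inv R.
\end{equation}
Indeed, by Lemma~\ref{lem_angle} the element $\det(XG_P)$ of $R$ lies in the subset $\det(XG_{P_0})\det(G_{P_0}^*G_P)\exp S$ of $\Gamma$.

We have $H(P,C)=G_P(\widetilde KG_P)^{-1}\widetilde K$. By coprimeness, $C$ stabilizes $P$ if and only if $\det(\widetilde KG_P)\in\inv R$. In that case, with $X=\widetilde K$, we get $H(P,C)=U_P(U_X^*U_P)^{-1}U_X^*$, and so
$$
\arcsin\mu_{P,C}=\pi/2-\alpha(U_X,U_P).
$$
If the right side of \eqref{eq_arcsin} is positive, then $C$ stabilizes $P_0$, and by \eqref{eq_X} it stabilizes $P$. Lemma~\ref{lem_angle} then gives \eqref{eq_arcsin}. Otherwise \eqref{eq_arcsin} is trivial. Now (N2) follows from \eqref{eq_sine}.

If $G_n\to G$, then $\kappa(P_n,P)\to0$, and $\det(G_n^*G)$ tends to the point $\det(G^*G)$ of the open set $\exp S$. This gives (N3). Conversely, let $d_\Gamma(P_n,P)\to0$, and choose $X$ over $R$ with $XG=I$. By \eqref{eq_X}, for large $n$ we may choose $G_n$ with $XG_n=I$. Then $(G_nX-I)U_{P_n}=0$, so that $G_n-G=(G_nX-I)(I-U_{P_n}U_{P_n}^*)G$. Hence
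$$
\|G_n-G\|_\infty\leq(1+\|G_n\|_\infty\|X\|_\infty)\,\|G\|_\infty\,\kappa(P_n,P).
$$
Since $\|G_n\|_\infty\le\|G\|_\infty+\|G_n-G\|_\infty$, this forces $G_n\to G$.
\end{proof}

\section{The $\nu$-metric when $R$ has the radial property}\label{sec_radial}

Let $\omega_z$ be harmonic measure at $z\in\mD$. For $\varphi\in L^\infty$, let $\widehat\varphi(z)=\int\varphi\,d\omega_z$ be the harmonic extension. We measure the mean oscillation of $\varphi$ by
$$
V_\varphi(z):=\widehat{|\varphi|^2}(z)-|\widehat\varphi(z)|^2=\min_{c\in\mC}\int|\varphi-c|^2\,d\omega_z .
$$
The algebra $QC=L^\infty\cap VMO$ consists of those $\varphi$ with $V_\varphi(z)\to0$ as $|z|\to1$, and $QA=H^\infty\cap QC$; see \cite[Chapters VI and IX]{Gar}. For inner $\theta$ we have $V_\theta=1-|\theta|^2$, so the only inner functions in $QA$ are the finite Blaschke products.

\begin{definition}
$R$ has the {\em radial property} if, for every finite set $F\subset R$ and every $\zeta\in\mT$,
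$$
\liminf_{r\to1}\sum_{f\in F}V_f(r\zeta)=0 .
$$
\end{definition}

For finite $F\subset R$ and $\epsilon>0$, put
$$
v_F(z):=1-|z|^2+\sum_{f\in F}V_f(z),\qquad W(F,\epsilon):=\{z\in\mD:v_F(z)<\epsilon\}.
$$
The function $v_F$ is positive and continuous. It is superharmonic, because $|f|^2$ is subharmonic. If $R$ has the radial property, the open sets $W(F,\epsilon)$ are nonempty and form a filter base $\calW$. As in \cite{Sas1}, we take winding numbers inside the disk, but we use these sets in place of annuli.

The first lemma shows that the holes in $W(F,\epsilon)$ cannot reach the circle. Its proof adapts the reflection argument for Lindel\"of's theorem on asymptotic values.

\begin{lemma}\label{lem_holes}
Let $v:\mD\to(0,\infty)$ be continuous and superharmonic, with $\liminf_{r\to1}v(r\zeta)=0$ for every $\zeta\in\mT$. For each $\epsilon>0$, every component of $\{v>\epsilon\}$ is relatively compact in $\mD$.
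\end{lemma}

\begin{proof}
Otherwise, after a rotation, some component contains points $z_n\to1$. Join $0$ to this component by a segment. We obtain $\epsilon'>0$ such that every $z_n$ is joined to $0$ by a path on which $v\geq\epsilon'$. Fix $r\in(0,1)$ and $\eta>0$. The function
$$
u(z)=v(z)+v(\overline z)+\eta\log\frac{2}{|1-z|}
$$
is a sum of three positive superharmonic functions, and $u(\overline z)=u(z)$.

Choose $n$ with $\re z_n>r$ and $\eta\log(2/|1-z_n|)\geq\epsilon'$. Continue the path from $z_n$ vertically to $\re z_n$, and apply the map $x+iy\mapsto x+i|y|$. This gives a path from $0$ to $\re z_n$ in $\mD\cap\{\im z\ge0\}$ on which $u\geq\epsilon'$. Returning along its mirror image, we get a closed curve in $\mD$ on which $u\geq\epsilon'$.

If the curve misses $r$, then $\arg(z-r)$ changes by $-\pi$ along each half. So $r$ lies in a bounded component of the complement of the curve, and this component is relatively compact in $\mD$. The minimum principle gives $u(r)\geq\epsilon'$. The same holds if the curve passes through $r$. Letting $\eta\to0$, we get $2v(r)\geq\epsilon'$ for all $r\in(0,1)$, a contradiction.
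\end{proof}

The second lemma is a version of the asymptotic multiplicativity of the Poisson integral, familiar from the work of Douglas and Sarason.

\begin{lemma}\label{lem_mult}
Let $R$ have the radial property, and let $\varphi,\psi\in S$. Then $\widehat{\varphi\psi}-\widehat\varphi\,\widehat\psi$ and $\widehat{e^\varphi}-e^{\widehat\varphi}$ tend to $0$ along $\calW$.
\end{lemma}

\begin{proof}
At each point, $\varphi\mapsto V_\varphi^{1/2}$ is a seminorm. It is invariant under conjugation and at most $\|\varphi\|_\infty$. Comparing $\varphi\psi$ with the constant $\widehat\varphi(z)\widehat\psi(z)$ gives
\begin{equation}\label{eq_Leibniz}
V_{\varphi\psi}^{1/2}\leq\|\varphi\|_\infty V_\psi^{1/2}+\|\psi\|_\infty V_\varphi^{1/2}.
\end{equation}
So the functions $\varphi\in L^\infty$ with $V_\varphi\to0$ along $\calW$ form a $C^*$-algebra. It contains $R$, and hence $S$. Finally,
$$
|\widehat{\varphi\psi}-\widehat\varphi\,\widehat\psi|\leq\|\psi\|_\infty V_\varphi^{1/2},\qquad|\widehat{e^\varphi}-e^{\widehat\varphi}|\leq e^{\|\varphi\|_\infty}V_\varphi^{1/2},
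$$
because $\int|\varphi-\widehat\varphi(z)|\,d\omega_z\le V_\varphi(z)^{1/2}$.
\end{proof}

\begin{theorem}\label{thm_radial}
Let $R$ be full and have the radial property. Let $\Gamma_0$ be the set of $\varphi\in\inv S$ for which there is a $W\in\calW$ such that $\widehat\varphi$ has no zeros in $W$ and has winding number $0$ along every closed curve in $W$. Then $\Gamma_0$ is an index subgroup. Thus {\em (A1)--(A4)} hold, and
\begin{equation}\label{eq_nu}
d_\nu(P,Q):=\begin{cases}\kappa(P,Q)&\text{if }\det(G_P^*G_Q)\in\Gamma_0,\\ 1&\text{otherwise}\end{cases}
\end{equation}
is a $\nu$-metric on $\mS(R,p,m)$ for all $p,m$. If $QA\subset R$, its restriction to plants over $QA$ is the metric of \cite{BS2}.
\end{theorem}

\begin{proof}
The condition defining $\Gamma_0$ says that $\widehat\varphi$ has a continuous logarithm on some $W\in\calW$. Let $\varphi,\psi\in\inv S$ and $h\in S$. By Lemma~\ref{lem_mult}, $\widehat\varphi\,\widehat{\varphi^{-1}}\to1$ along $\calW$, so $|\widehat\varphi|$ is bounded away from $0$ on some $W$. The same lemma now shows that
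$$
\widehat\varphi\,\widehat{\varphi^{-1}},\qquad\widehat{\varphi\psi}\big/(\widehat\varphi\,\widehat\psi),\qquad\widehat{e^h}\big/e^{\widehat h}
$$
all tend to $1$ along $\calW$. Each therefore has a continuous logarithm on some $W$. Hence $\Gamma_0$ is a subgroup containing $\exp S$. It contains $\inv R$, since a zero-free holomorphic function has a logarithm on $\mD$.

Now let $x\in R\cap\Gamma_0$. Choose $W=W(F,\epsilon)$ and $c>0$ such that, on $W$, we have $|x|\geq c$ and $x$ has a continuous logarithm. This logarithm is holomorphic. Let $\Omega$ be a component of $\{v_F>\epsilon/2\}$. By Lemma~\ref{lem_holes}, its closure $K$ is compact in $\mD$. On $\partial\Omega$ we have $v_F=\epsilon/2$, so $\partial\Omega\subset W$, and $\Omega\cup W$ is an open neighbourhood of $K$.

Take a cycle $\gamma$ in $(\Omega\cup W)\setminus K$ with winding number $1$ about each point of $K$, and $0$ about each point outside $\Omega\cup W$. As $x$ has no zeros in $W$, the integral $\frac1{2\pi i}\int_\gamma x'/x$ counts the zeros of $x$ in $\Omega$. But $\gamma$ lies in $W$, where $x'/x$ has a primitive. So $x$ has no zeros in $\Omega$, and the maximum principle for $1/x$ gives $|x|\geq c$ there. The sets $\Omega$ cover $\mD\setminus W$. Thus $x\in\inv H^\infty$, and $x\in\inv R$ by fullness. So $\Gamma_0$ is an index subgroup, and Proposition~\ref{prop_abstract} applies.

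Suppose that $QA\subset R$. For plants over $QA$, the condition in \cite{BS2} is that $\varphi=\det(G_P^*G_Q)$ lies in $\inv QC$ and $T_\varphi$ has index $0$. For $\varphi\in\inv QC$, the operator $T_\varphi$ is Fredholm, and $\widehat\varphi$ is zero-free on an annulus $W(\emptyset,\epsilon)$, with winding number $n=-\operatorname{ind}T_\varphi$ \cite[Theorem 7.36]{Dou}. Then $\widehat\varphi(z)/z^n$ has a continuous logarithm on that annulus. So $\varphi\in\Gamma_0$ if and only if $z^{|n|}\in R\cap\Gamma_0=\inv R$, that is, if and only if $n=0$.
\end{proof}

\begin{example}
Let $R$ consist of all $f\in H^\infty$ such that $V_f(r\zeta)\to0$ as $r\to1$ for each $\zeta\in\mT$, with no uniformity in $\zeta$. This is an algebra by \eqref{eq_Leibniz}. It is full, since $V_{1/f}\leq\|1/f\|_\infty^4V_f$ for $f\in\inv H^\infty$. So Theorem~\ref{thm_radial} applies. Besides $QA$, this algebra contains every Blaschke product whose zeros satisfy $\sum_n(1-|a_n|)/|\zeta-a_n|<\infty$ for all $\zeta\in\mT$. Indeed, by Frostman's theorem such products have unimodular radial limits everywhere. An infinite one is given in Example~\ref{ex_Frostman}.
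\end{example}

\section{Necessity of the abstract assumptions}\label{sec_general}

We call a family of pairs $(P_t,Q_t)$ in $\mS(R,p,m)$, $0\leq t\leq1$, an {\em admissible path} if $G_{P_t}$ and $G_{Q_t}$ can be chosen norm continuous in $t$, and $\det(G_{P_t}^*G_{Q_t})\in\inv L^\infty$ for all $t$.

\begin{lemma}\label{lem_path}
Let $d$ be a metric on $\mS(R,p,m)$ satisfying {\em (N1)} and {\em (N3)}.
\begin{enumerate}
\item If $(P_t,Q_t)$ is admissible and $d(P_0,Q_0)<1$, then $d(P_t,Q_t)<1$ for all $t$.
\item If $d$ also satisfies {\em (N2)}, then no finite chain of admissible paths leads from a pair $(P,P)$ to a pair $(0,Q)$ with $Q\notin R^{p\times m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The function $\kappa(P_t,Q_t)$ is continuous. By Lemma~\ref{lem_angle}, its maximum $k$ is less than $1$. The function $d(P_t,Q_t)$ is continuous by (N3) and the triangle inequality. By (N1) it takes values in $[0,k]\cup\{1\}$, so it stays in $[0,k]$.

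(2) Such a chain would give $d(0,Q)<1$. Since $\mu_{0,0}=1$, (N2) would give $\mu_{Q,0}>0$. But $Q$ is a block of $H(Q,0)$, so the zero controller does not stabilize $Q$.
\end{proof}

Bordering $P$ and $Q$ with zero rows and columns replaces $G_P^*G_Q$ by $\operatorname{diag}(G_P^*G_Q,I)$. So each obstruction constructed below persists in all larger sizes.

\begin{theorem}\label{thm_general}
For any unital complex subalgebra $R$ of $H^\infty$, the following are equivalent.
\begin{enumerate}
\item $\mS(R,p,m)$ has a $\nu$-metric for all $p,m$.
\item $R\cap\exp S\subset\inv R$.
\item {\em (A1)--(A4)} hold for $R$, the $C^*$-algebra $S$ it generates, and some $\iota$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (2), and put $\Gamma=(\inv R)(\exp S)$. If $x=ue^h\in R$ with $u\in\inv R$ and $h\in S$, then $x/u\in R\cap\exp S$, so $x\in\inv R$. Thus $\Gamma$ is an index subgroup, which gives (3). Proposition~\ref{prop_abstract} shows that (3) implies (1).

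Suppose that (2) fails, and let $x=e^h\in R\setminus\inv R$ with $h\in S$. Then $x$ is not constant, so $x_t:=1-t+tx$ is not the zero function for any $t\in[0,1]$. The path $e^{th}-x_t$ in $S$ begins and ends at $0$. Approximate its values at the interior points of a fine partition by sums $\sum\overline{f_j}g_j$, collect all the $f_j$ in one column $\Phi\in R^n$, and interpolate linearly. We obtain a continuous path $g_t$ in $R^n$ with $g_0=g_1=0$ and
$$
\|x_t+\Phi^*g_t-e^{th}\|_\infty<e^{-\|h\|_\infty}\qquad(0\le t\le1).
$$
In particular $x_t+\Phi^*g_t\in\inv L^\infty$. Consider the $(n+1)\times1$ plants
$$
P_s=\begin{bmatrix}s\Phi\\0\end{bmatrix},\quad Q_t=\frac1{x_t}\begin{bmatrix}g_t\\1\end{bmatrix},\qquad\text{with}\quad G_{P_s}=\begin{bmatrix}s\Phi\\0\\1\end{bmatrix},\quad G_{Q_t}=\begin{bmatrix}g_t\\1\\x_t\end{bmatrix}.
$$
They lie in $\mS(R,n+1,1)$: the plant $P_s$ is stable, and $Q_t$ has the left coprime factorization with $\widetilde D=\left[\begin{smallmatrix}I&-g_t\\0&x_t\end{smallmatrix}\right]$ and $\widetilde N=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$. Moreover,
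$$
G_{P_s}^*G_{Q_t}=x_t+s\,\Phi^*g_t .
$$
Follow the chain
$$
(0,0)\to(0,Q_0)\to(P_1,Q_0)\to(P_1,Q_1)\to(0,Q_1),
$$
where the first step scales $Q_0$ and the others vary $s$ or $t$. Along the four steps the relevant products are $1$, $1$, $x_t+\Phi^*g_t$ and $x$, so each step is admissible. But $Q_1$ has the entry $1/x\notin R$. By Lemma~\ref{lem_path}, $\mS(R,n+1,1)$ has no $\nu$-metric.
\end{proof}

In the following situation the obstruction already occurs for scalar plants.

\begin{theorem}\label{thm_spiral}
Suppose that $R$ contains $z$, $(1-\overline\zeta z)^{i}$ and $(1-\overline\zeta z)^{-i}$ for some $\zeta\in\mT$. Then there is no $\nu$-metric on $\mS(R,p,m)$ for any $p,m\geq1$.
\end{theorem}

\begin{proof}
We may take $\zeta=1$ and $p=m=1$. The function $w=(1-z)^{-i}$ is a unit of $R$. For $0<t<2\pi$ we have $\Arg(1-e^{it})=(t-\pi)/2$, so $|w(e^{it})|^2=e^{t-\pi}$. For $c\in\mC$ and $\lambda\in[0,1]$, let
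$$
P=\overline c\,w,\quad Q=\frac{w}{1-\lambda+\lambda z},\qquad G_P=\begin{bmatrix}\overline c\,w\\1\end{bmatrix},\quad G_Q=\begin{bmatrix}w\\1-\lambda+\lambda z\end{bmatrix}.
$$
Then
\begin{equation}\label{eq_spiral}
(G_P^*G_Q)(e^{it})=c\,e^{t-\pi}+1-\lambda+\lambda e^{it}.
\end{equation}
This is invertible in $L^\infty$ if the right side has no zero $t\in[0,2\pi]$. Start at $(c,\lambda)=(1,0)$, where $P=Q=w$, and move in three steps.

First increase $c$ to $2e^\pi$. Then \eqref{eq_spiral} stays positive. Next increase $\lambda$ to $1$. The real part of \eqref{eq_spiral} stays at least $1$. Finally move $c$ to $0$ along the spiral $c=2e^{\pi}e^{(i-1)\tau}$, $0\leq\tau\leq\infty$. For finite $\tau$, \eqref{eq_spiral} equals $2e^{t-\tau}e^{i\tau}+e^{it}$. A zero would require both $\tau-t=\log2$ and $e^{i(\tau-t)}=-1$, which is impossible. For $c=0$ it equals $e^{it}$.

These admissible paths lead from $(w,w)$ to $(0,w/z)$, and $w/z\notin R$. Now apply Lemma~\ref{lem_path}.
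\end{proof}

\section{The $\nu$-metric when $R=QA_B$}\label{sec_QAB}

A {\em Douglas algebra} here means a closed subalgebra $B$ of $L^\infty$ properly containing $H^\infty$. Every such algebra contains $H^\infty+C(\mT)$; see \cite[Chapter IX]{Gar}. Put
$$
QC_B:=B\cap\overline B,\qquad QA_B:=H^\infty\cap\overline B,
$$
and let $\Theta_B$ be the set of inner functions in $QA_B$. Since $QC_B$ is a $C^*$-algebra, $QA_B$ is full. The choice $B=H^\infty+C(\mT)$ gives $QA$. The choice $B=L^\infty$ gives $H^\infty$, and $\mS(H^\infty,p,m)$ is the set of all stabilizable plants \cite{Smi}.

Coprime factorizations over $QA_B$ can be normalized within $QA_B$. Indeed, spectral factorization gives $G^*G=\Lambda^*\Lambda$ with $\Lambda$ invertible over $H^\infty$. The matrix $\Lambda^*=G^*G\Lambda^{-1}$ has entries in $B$. So $\Lambda$ is invertible over $QA_B$, and $G\Lambda^{-1}$ is normalized. Left factorizations follow by transposition. In particular, our $\mS(QA,p,m)$ is the class used in \cite{BS2}.

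We need two structure theorems. The first is due to Chang \cite{Ch1} and Marshall \cite{Mar}, the second to Chang \cite{Ch2}.

\begin{proposition}\label{prop_CM}
Let $B$ be a Douglas algebra.
\begin{enumerate}
\item The functions $\overline\theta g$ with $\theta\in\Theta_B$ and $g\in H^\infty$ are dense in $B$.
\item $B=H^\infty+C_B$, where $C_B$ is the $C^*$-algebra generated by $\Theta_B$.
\end{enumerate}
\end{proposition}

Since $C_B\subset QC_B$, part (2) gives $QC_B=QA_B+C_B$. Taking common denominators, we see that
\begin{equation}\label{eq_dense}
\{\overline\theta g:\theta\in\Theta_B,\ g\in QA_B\}\text{ is dense in }QC_B.
\end{equation}
So $S=QC_B$ when $R=QA_B$. Both in (1) and in \eqref{eq_dense}, finitely many functions can be approximated using a single $\theta$, because $\Theta_B$ is closed under products.

The {\em sawtooth function} $s_\zeta(z):=\Arg(1-\overline\zeta z)$ is continuous on $\mT$ apart from a jump at $\zeta$. The link between jumps and inner functions that stay small along a radius goes back to Sarason \cite{Sar}. We include a proof of the part that we use.

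\begin{theorem}\label{thm_QAB}
Let $B$ be a Douglas algebra, and fix $p,m\geq1$. The following are equivalent.
\begin{enumerate}
\item $\mS(QA_B,p,m)$ has a $\nu$-metric.
\item $s_\zeta\notin B$ for every $\zeta\in\mT$.
\item $\limsup_{r\to1}|\theta(r\zeta)|=1$ for all $\theta\in\Theta_B$ and all $\zeta\in\mT$.
\item $QA_B$ has the radial property.
\end{enumerate}
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). Suppose that $s_\zeta\in B$, and let $w=(1-\overline\zeta z)^{-i}\in\inv H^\infty$. Then $\overline w=e^{2s_\zeta}/w\in B$. So $w\in QA_B$, and $1/w\in QA_B$ by fullness. As $z\in QA_B$, Theorem~\ref{thm_spiral} rules out (1).

(2)$\Rightarrow$(3). Suppose that (3) fails for $\theta$ and, say, $\zeta=1$. Then $\theta$ is not constant, and $q:=\sup_{0\leq r<1}|\theta(r)|<1$. For $g=z^k$, $k\geq0$, integration by parts gives
$$
\frac1{2\pi}\int_0^{2\pi}s_1(e^{it})\,e^{it}g(e^{it})\,dt=\frac1{2i(k+1)}=\frac1{2i}\int_0^1g(r)\,dr .
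$$
By the Fej\'er--Riesz inequality $\int_0^1|g(r)|\,dr\leq\pi\|g\|_{H^1}$, the two outer terms agree for all $g\in H^1$. Apply this to $\theta^ng$. The duality between $L^\infty/H^\infty$ and $zH^1$ gives
$$
\operatorname{dist}(s_1,\overline\theta^{\,n}H^\infty)=\operatorname{dist}(\theta^ns_1,H^\infty)=\sup_{\|g\|_{H^1}\leq1}\frac12\Big|\int_0^1\theta(r)^ng(r)\,dr\Big|\leq\frac\pi2q^n .
$$
Hence $s_1\in B$.

(3)$\Rightarrow$(4). Let $F\subset QA_B$ be finite and $\eta>0$. Choose $\theta\in\Theta_B$ and $g_f\in H^\infty$ with $\|\overline f-\overline\theta g_f\|_\infty<\eta$ for all $f\in F$. Since $\int g_f\cdot(f-f(z))\,d\omega_z=0$, we have
$$
V_f(z)=\int\big(\overline f-\overline{\theta(z)}g_f\big)\big(f-f(z)\big)\,d\omega_z .
$$
By the Cauchy--Schwarz inequality,
$$
V_f(z)^{1/2}\leq\|\overline f-\overline{\theta(z)}g_f\|_{L^2(\omega_z)}\leq\eta+\|g_f\|_\infty\big(1-|\theta(z)|^2\big)^{1/2}.
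$$
So (3) gives $\liminf_{r\to1}\sum_{f\in F}V_f(r\zeta)\leq|F|\eta^2$, and $\eta$ is arbitrary.

(4)$\Rightarrow$(1). This is Theorem~\ref{thm_radial}.
\end{proof}

If $B=H^\infty[\overline b]$ is generated by $H^\infty$ and the conjugate of one inner function $b$, then $\theta$ in the proof of (3)$\Rightarrow$(4) can be taken to be a power of $b$. So it suffices to check (3) for $b$.

\begin{example}
There is no largest algebra $QA_B$ with a $\nu$-metric. Let $a_n=1-2^{-n}$ for $n\ge0$. Split the indices into sets $E_1,E_2$, each containing arbitrarily long runs of consecutive integers. Let $b_j$ be the Blaschke product with zeros $a_n$, $n\in E_j$. We have
$$
1-\Big|\frac{a_k-a_n}{1-a_na_k}\Big|^2=\frac{(1-a_n^2)(1-a_k^2)}{(1-a_na_k)^2}\leq4\cdot2^{-|n-k|}.
$$
So $|b_1(a_k)|^2\geq1-4\sum_{n\in E_1}2^{-|n-k|}$. This tends to $1$ as $k$ runs through the midpoints of ever longer runs in $E_2$. At the other points of $\mT$, the function $b_1$ is continuous. The same applies to $b_2$. Thus each $B=H^\infty[\overline{b_j}]$ satisfies the conditions of Theorem~\ref{thm_QAB}, and $QA_B$ is strictly larger than $QA$.

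However, $|b_1(r)b_2(r)|\leq(r-a_n)/(1-a_nr)\leq1/2$ for $a_n\leq r\leq a_{n+1}$. So (3) fails for every Douglas algebra containing both $\overline{b_1}$ and $\overline{b_2}$.
\end{example}

\begin{remark}\label{rem_annuli}
The function in \cite[Theorem 3.15]{Sas1} and \cite{FS} equals $\kappa(P_1,P_2)$ if $\det(G_1(z)^*G_2(z))$ is bounded away from $0$, with winding number $0$, on some annulus $\rho<|z|<1$. Otherwise it equals $1$. Here is a direct check that it is not a metric on all stabilizable plants over $H^\infty$.

Let $\theta$ be an infinite Blaschke product, and let $P_k=3\theta+k$ for $k=-1,0,1$. The factors that normalize on $\mT$ are units of $H^\infty$ and do not affect the condition. With $\xi=3\theta(z)$,
$$
\re\big(1+\overline{P_{\pm1}(z)}P_0(z)\big)=1+|\xi|^2\pm\re\xi\geq3/4\qquad(z\in\mD).
$$
So the value at $(P_{\pm1},P_0)$ is
$$
\kappa(P_{\pm1},P_0)=\big\|(1+|P_{\pm1}|^2)^{-1/2}(1+|P_0|^2)^{-1/2}\big\|_{L^\infty}\leq1/\sqrt{50}.
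$$
But $1+\overline{P_1(z)}P_{-1}(z)$ vanishes at every zero of $\theta$, so the value at $(P_1,P_{-1})$ is $1$.
\end{remark}

\section{The Toeplitz formula}\label{sec_T}

For matrices $\Lambda_1,\Lambda_2$ over $H^\infty$ we have $T_{\Lambda_1^*\Phi\Lambda_2}=T_{\Lambda_1}^*T_\Phi T_{\Lambda_2}$. So any right coprime factorizations may be used in \eqref{eq_T}. The function $d_T$ satisfies (N1). It also satisfies (N3), since $T_{G^*G}$ is invertible and invertibility is an open condition.

\begin{lemma}\label{lem_T}
Suppose that $d_T$ is a metric on $\mS(R,p,m)$. Let $p'\le p$, $m'\le m$ and $P\in R^{p'\times m'}$. Let $Q_t$, $0\le t\le1$, be a continuous path in $R^{p'\times m'}$ with $Q_0=0$ and $\det(I+P^*Q_t)\in\inv L^\infty$ for all $t$. Then every $T_{I+P^*Q_t}$ is Fredholm of index $0$.
\end{lemma}

\begin{proof}
Border the plants with zeros to size $p\times m$. Taking $D=I$ gives $G_P^*G_{Q_t}=I+P^*Q_t$. So the path $(P,Q_t)$ is admissible, and $d_T(P,Q_0)<1$. Apply Lemma~\ref{lem_path}(1).
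\end{proof}

\begin{theorem}\label{thm_multi}
\leavevmode
\begin{enumerate}
\item Let $R$ be any unital complex subalgebra of $H^\infty$, and let $p,m\geq2$. Then $d_T$ is a metric on $\mS(R,p,m)$ if and only if $R\subset QA$.
\item Let $B$ be a Douglas algebra, $p\geq1$ and $m\geq2$. Then $d_T$ is a metric on $\mS(QA_B,p,m)$ if and only if $B=H^\infty+C(\mT)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both ``if'' parts follow from the result of \cite{BS2} that $d_T$ is a metric on $\mS(QA,p,m)$. For the converses, we use that $I+XY$ is Fredholm if and only if $I+YX$ is.

(1) Let $f\in R\setminus QA$, so that $\overline f\notin H^\infty+C(\mT)$. By Hartman's theorem (see \cite[Chapter 2]{BoS}), the Hankel operator $H_{\overline f}:H^2\to L^2\ominus H^2$ is not compact. So the essential spectrum of the positive operator
$$
H_{\overline f}^*H_{\overline f}=T_{|f|^2}-T_fT_{\overline f}
$$
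contains some $\lambda>0$. Put
$$
a=\begin{bmatrix}1\\ f\end{bmatrix},\qquad b=\begin{bmatrix}-f&1\end{bmatrix},\qquad P=fI_2,\qquad Q_t=-\frac t\lambda\,ab .
$$
Since $ba=0$, we have $\det(I+P^*Q_t)=1$. But $T_{I+P^*Q_1}=I-\lambda^{-1}T_{\overline fa}T_b$ is not Fredholm, because
$$
I-\lambda^{-1}T_bT_{\overline fa}=I-\lambda^{-1}\big(T_{|f|^2}-T_fT_{\overline f}\big)
$$
is not. By Lemma~\ref{lem_T}, $d_T$ is not a metric.

(2) Let $B\neq H^\infty+C(\mT)$. By Proposition~\ref{prop_CM}(1), some $\theta\in\Theta_B$ is not a finite Blaschke product. Put $P=[1\;\;\theta]$ and $Q_t=t\,[-1\;\;\theta]$. Then $\det(I+P^*Q_t)=1+Q_tP^*=1$. The operator $I+T_{Q_1}T_{P^*}=T_\theta T_{\overline\theta}$ has the infinite-dimensional kernel $H^2\ominus\theta H^2$. So $T_{I+P^*Q_1}=I+T_{P^*}T_{Q_1}$ is not Fredholm, and Lemma~\ref{lem_T} applies again.
\end{proof}

With a single input the answer is different. We use the following theorems of Coburn and of Widom and Devinatz; see \cite[Chapter 7]{Dou} or \cite[Chapter 2]{BoS}.

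\begin{proposition}\label{prop_WD}
Let $\varphi\in L^\infty$. If $T_\varphi$ is Fredholm of index $0$, then it is invertible. In that case $\varphi=g\sigma$, where $g\in\inv H^\infty$, $\sigma\in L^\infty$, and $\re\sigma$ has a positive essential infimum.
\end{proposition}

Thus $\varphi=ge^k$ with $k=\Log\sigma\in L^\infty$ and $\|\im k\|_\infty<\pi/2$. If $\varphi$ lies in a Douglas algebra $B$, then so does $k$. Indeed, $\sigma\in B$ and $\|1-\delta\sigma\|_\infty<1$ for small $\delta>0$, so the logarithmic series for $\Log(\delta\sigma)$ converges in $B$.

Let $\calD$ be the norm closure of $H^\infty+\overline{H^\infty}$ in $L^\infty$.

\begin{theorem}\label{thm_single}
Let $B$ be a Douglas algebra and $p\geq1$. Then $d_T$ is a metric on $\mS(QA_B,p,1)$ if and only if $B\subset\calD$. In that case it is a $\nu$-metric.
\end{theorem}

\begin{proof}
Suppose that $B\subset\calD$. Let $\Gamma$ be the set of $\varphi\in QC_B$ for which $T_\varphi$ is invertible. We claim that
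$$
\Gamma=(\inv QC_B)\cap\big((\inv H^\infty)(\exp B)\big).
$$
The inclusion $\subset$ was just shown. For the other, let $g\in\inv H^\infty$ and $h\in B$. Write $h=g_1+\overline{g_2}+k$ with $g_1,g_2\in H^\infty$ and $\|k\|_\infty<1/2$. Then $\|e^k-1\|_\infty<1$, so
$$
T_{ge^h}=T_{e^{g_2}}^*\,T_{e^k}\,T_{ge^{g_1}}
$$
is invertible. This proves the claim. Hence $\Gamma$ is a group containing $\exp QC_B$. For $x\in QA_B$, the operator $T_x$ is invertible if and only if $x\in\inv H^\infty$, that is, $x\in\inv QA_B$. So $\Gamma$ is an index subgroup. For $m=1$ we have $d_T=d_\Gamma$ by Proposition~\ref{prop_WD}, and so $d_T$ is a $\nu$-metric.

For the converse, consider the continuous real seminorm
$$
\varrho(h):=\inf_{g\in H^\infty}\|\im(h-g)\|_\infty\qquad(h\in L^\infty).
$$
We first show that
\begin{equation}\label{eq_gap}
\text{if $T_{e^h}$ is invertible, then }\varrho(h)\neq\pi/2 .
\end{equation}
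Write $e^h=ge^k$ with $g\in\inv H^\infty$ and $\|\im k\|_\infty<\pi/2$. If $\varrho(h)=\pi/2$, we can choose $g_1\in H^\infty$ such that $\ell:=h-g_1-k$ satisfies $\|\im\ell\|_\infty<\pi$. Then $e^\ell=ge^{-g_1}\in H^\infty$, and the spectrum of $e^\ell$ in $L^\infty$ misses $(-\infty,0]$. This half-line lies in the unbounded component of the resolvent set, so it also misses the spectrum in $H^\infty$. The holomorphic functional calculus gives $\ell=\Log e^\ell\in H^\infty$. But $h-(g_1+\ell)=k$, so $\varrho(h)<\pi/2$. This contradiction proves \eqref{eq_gap}.

Now let $d_T$ be a metric on $\mS(QA_B,p,1)$, and let $h\in QC_B$. Apply \eqref{eq_dense} to $e^{th}-1$ at the points of a fine partition of $[0,1]$, and interpolate linearly. This gives $\theta\in\Theta_B$ and a continuous path $g_t$ in $QA_B$ with $g_0=0$ and
$$
\|e^{-th}(1+\overline\theta g_t)-1\|_\infty<1/2\qquad(0\le t\le1).
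$$
The path $h_t:=th+\Log\big(e^{-th}(1+\overline\theta g_t)\big)$ is continuous, with $h_0=0$ and $e^{h_t}=1+\overline\theta g_t$. By Lemma~\ref{lem_T} with $P=\theta$ and $Q_t=g_t$, and by Proposition~\ref{prop_WD}, every $T_{e^{h_t}}$ is invertible. By \eqref{eq_gap} and continuity, $\varrho(h_1)<\pi/2$. Hence $\varrho(h)<\pi$.

This bound holds on the whole vector space $QC_B$, so $\varrho$ vanishes there. Thus $\im h\in\calD$ for all $h\in QC_B$, and so $QC_B\subset\calD$. By Proposition~\ref{prop_CM}(2), $B\subset\calD$.
\end{proof}

The condition $B\subset\calD$ holds beyond $H^\infty+C(\mT)$. The next example uses a known property of Blaschke products satisfying a uniform Frostman condition (see \cite{HV}), which we verify in the case needed.

\begin{example}\label{ex_Frostman}
Let $b$ be the Blaschke product with zeros $a_n=(1-4^{-n})e^{i2^{-n}}$, $n\geq1$. The arcs $\{e^{it}:|t-2^{-n}|<2^{-n-2}\}$ are disjoint, and $|\zeta-a_n|\geq2^{-n-3}$ for $\zeta\in\mT$ outside the $n$th arc. So
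$$
\sum_n\frac{1-|a_n|}{|\zeta-a_n|}\leq9\qquad(\zeta\in\mT).
$$
Since $1-|a_n|$ decreases geometrically, $(a_n)$ is an interpolating sequence, that is, $\inf_n(1-|a_n|^2)|b'(a_n)|>0$; see \cite[Chapter VII]{Gar}. So for $g\in H^\infty$ the series
$$
k(\zeta)=\sum_n\frac{g(a_n)}{b'(a_n)(\zeta-a_n)}
$$
converges boundedly on $\mT$. Each term lies in $\overline{H^\infty}$, and its product with $b$ lies in $H^\infty$. Hence $k\in\overline{H^\infty}$, $bk\in H^\infty$, and $(bk)(a_n)=g(a_n)$ for all $n$. Therefore $g-bk\in bH^\infty$, and $\overline bg\in H^\infty+\overline{H^\infty}$.

It follows that $H^\infty+\overline{H^\infty}$ is invariant under multiplication by $\overline b$. So $B:=H^\infty[\overline b]\subset\calD$, and \eqref{eq_T} itself is a $\nu$-metric on $\mS(QA_B,p,1)$. For $p=1$ this class contains the plant $1/b$, which has infinitely many unstable poles and is not in $\mS(QA,1,1)$.
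\end{example}

Collecting Proposition~\ref{prop_abstract} and Theorems~\ref{thm_radial}, \ref{thm_QAB}, \ref{thm_multi} and \ref{thm_single}, we arrive at the main result for the algebras $QA_B$. The theorem of \cite{BS2} is contained in the case $B=H^\infty+C(\mT)$.

\begin{corollary}
Let $B$ be a Douglas algebra, $R=QA_B$, and $p,m\geq1$.
\begin{enumerate}
\item If $B$ contains no sawtooth function $s_\zeta$, then \eqref{eq_nu} defines a $\nu$-metric on $\mS(R,p,m)$. It extends the metric of \cite{BS2} and induces the graph topology. For $P_0,P\in\mS(R,p,m)$ and $C\in\mS(R,m,p)$,
$$
\arcsin\mu_{P,C}\geq\arcsin\mu_{P_0,C}-\arcsin d_\nu(P_0,P).
$$
\item If $B$ contains some $s_\zeta$, as happens for $R=H^\infty$, then no metric on $\mS(R,p,m)$ satisfies {\em (N1)--(N3)}.
\item The Toeplitz formula \eqref{eq_T} is a metric on $\mS(R,p,m)$ if and only if either $B=H^\infty+C(\mT)$, or $m=1$ and $B\subset\calD$.
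\end{enumerate}
\end{corollary}

\end{document}
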